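# A short proof of the KKT theorem for convex sets defined by nondegenerate tangentially convex constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a convex set defined by finitely many continuous inequality constraints satisfying the Slater condition, and a feasible point at which the objective and the active constraints are tangentially convex. We give a short proof, using no multiplier rule, that the KKT conditions at this point are necessary for optimality if no active constraint has zero as a tangential subgradient, and sufficient if the objective is pseudoconvex there. This is a theorem of Martínez-Legaz with one quantifier corrected. His manuscript requires nondegeneracy of only one active constraint, and we show by an example that necessity may then fail.

## 1 Introduction

Lasserre [6] showed that, for a differentiable convex objective and differentiable constraints, the KKT conditions characterize optimality whenever the feasible set is convex, the Slater condition holds and the gradients of active constraints do not vanish. The constraint functions need not be convex. Dutta and Lalitha [3] obtained a counterpart for locally Lipschitz constraints that are regular in the sense of Clarke, and Giorgi [4] treated differentiable pseudoconvex objectives. Martínez-Legaz [9, Thm. 9] brought these settings together by means of the tangential subdifferential of Pshenichnyi [10]. Later work includes other constraint qualifications [1], nonconvex feasible sets [5], and multiplier rules for tangential subdifferentials in semi-infinite [12] and bilevel [7] programming.

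The proofs in [3], [6] and [9] quote a Fritz John theorem and then exclude a zero multiplier for the objective. In the generality of [9], this takes Pshenichnyi's multiplier rule, a description of the feasible set by directional derivatives, a lemma on sublinear functions vanishing on an open set, and a support function argument that turns an inequality between derivatives into an inclusion. Our proof (Theorem 3) needs none of these. We take the shortest vector in the convex hull of the relevant subdifferentials. Optimality forces it to be zero, and one scalar product turns this fact into the KKT conditions. Apart from elementary properties of convex hulls, the only result we quote is that a finite sublinear function is the support function of its subdifferential, which [9] also uses.

The ingredients are classical. The shortest vector gives the steepest descent direction in minimax theory [2], and it is a familiar device for proving Gordan's alternative and Fritz John conditions. Testing the multipliers at an interior point is Lasserre's idea [6], and the strict inequality it produces is of Mangasarian–Fromovitz type [8]. Our contribution is to apply these ideas directly to individual tangential subgradients, which makes the auxiliary results unnecessary.

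The statement itself needs a correction. When some constraint is active at $\bar x$, the necessity part of [9, Thm. 9] assumes $0\notin\partial_T g_i(\bar x)$ for *some* active index $i$. In that form it is false (Example 5). We assume this for *every* active index, which is what the argument in [9] needs and what is assumed in [3] and [6]. No other hypothesis is strengthened, several are weakened, and the sufficiency part is proved without any correction. Our references to [9] are to its revised manuscript; we have not compared it with the typeset journal version.

Convex analytic notation follows [11], and $\|\cdot\|$ is the Euclidean norm.

## 2 Results

We first recall the notions involved; see [10] and [9].

**Definition 1** *Let $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $x$. We say that $h$ is tangentially convex at $x$ if*
$$h'(x,d):=\lim_{t\to0^+}\frac{h(x+td)-h(x)}{t}$$
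*defines a real-valued convex function of $d\in\mathbb R^n$. Its tangential subdifferential at $x$ is then*
$$\partial_T h(x):=\{a\in\mathbb R^n:\langle a,d\rangle\le h'(x,d)\ \text{ for all } d\in\mathbb R^n\}.$$

**Definition 2** *A function $h$, tangentially convex at $x$, is pseudoconvex at $x$ if, for all $y\in\mathbb R^n$, the inequality $h'(x,y-x)\ge0$ implies $h(y)\ge h(x)$.*

If $h$ is tangentially convex at $x$, then $h'(x,\cdot)$ is finite and sublinear, and $\partial_Th(x)$ is its ordinary subdifferential at the origin. Hence, by [11, Thm. 23.4], $\partial_Th(x)$ is nonempty, convex and compact, and
$$h'(x,d)=\max_{a\in\partial_Th(x)}\langle a,d\rangle\qquad(d\in\mathbb R^n).\tag{1}$$

From now on, $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are given,
$$S:=\{x\in\mathbb R^n:g_i(x)\le0,\ i=1,\dots,m\},$$
$\bar x$ is a point of $S$, and $I:=\{i:g_i(\bar x)=0\}$. The KKT conditions at $\bar x$ are
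$$0\in\partial_Tf(\bar x)+\sum_{i\in I}\lambda_i\,\partial_Tg_i(\bar x)\quad\text{for some }\lambda_i\ge0\ (i\in I).\tag{2}$$
Setting $\lambda_i:=0$ for $i\notin I$, and reading the corresponding terms as zero, gives the usual form with $m$ multipliers and $\lambda_ig_i(\bar x)=0$.

We can now state and prove the main result.

**Theorem 3** *Let $S$ be convex with nonempty interior. Suppose that $f$ and the $g_i$ with $i\in I$ are tangentially convex at $\bar x$, and that the $g_i$ with $i\notin I$ are upper semicontinuous at $\bar x$.*

*a) If $\bar x$ is a local minimizer of $f$ over $S$ and $0\notin\partial_Tg_i(\bar x)$ for every $i\in I$, then (2) holds.*

*b) If (2) holds and $f$ is pseudoconvex at $\bar x$, then $\bar x$ is a global minimizer of $f$ over $S$.*

**Proof.** Write $g_0:=f$, $J:=I\cup\{0\}$ and $A_j:=\partial_Tg_j(\bar x)$ for $j\in J$. For $i\in I$ and $x\in S$, the function $g_i$ vanishes at $\bar x$ and is nonpositive on the segment $[\bar x,x]\subseteq S$. Hence
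$$\langle a,x-\bar x\rangle\le g_i'(\bar x,x-\bar x)\le0\qquad(i\in I,\ a\in A_i,\ x\in S).\tag{3}$$

a) Since the $A_j$ are nonempty, convex and compact, the convex hull of their union is the compact set
$$K=\Big\{\sum_{j\in J}\mu_ja_j:\ a_j\in A_j,\ \mu_j\ge0,\ \sum_{j\in J}\mu_j=1\Big\}.$$
Let $v=\sum_{j\in J}\mu_ja_j$ be its point of least norm. For $a\in K$, the function $t\mapsto\|v+t(a-v)\|^2$ attains its minimum over $[0,1]$ at $0$, so $\langle a,v\rangle\ge\|v\|^2$. By (1),
$$g_j'(\bar x,-v)\le-\|v\|^2\qquad(j\in J).$$
If $v\ne0$, then for all small $t>0$ the step from $\bar x$ to $\bar x-tv$ strictly decreases $f$ and every active constraint, while the inactive ones stay negative by upper semicontinuity. This contradicts local minimality, so $v=0$.

Take $\hat x\in\operatorname{int}S$, and $\varepsilon>0$ such that $\hat x+\varepsilon a_i\in S$ for all $i\in I$. By (3),
$$\langle a_i,\hat x-\bar x\rangle\le-\varepsilon\|a_i\|^2<0\qquad(i\in I).$$
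Thus $\mu_0=0$ would give $\langle v,\hat x-\bar x\rangle<0$, which is impossible. Dividing $\sum_{j\in J}\mu_ja_j=0$ by $\mu_0>0$ yields (2).

b) Write $0=a_0+\sum_{i\in I}\lambda_ia_i$ with $a_j\in A_j$. For $x\in S$, (3) gives
$$f'(\bar x,x-\bar x)\ge\langle a_0,x-\bar x\rangle=-\sum_{i\in I}\lambda_i\langle a_i,x-\bar x\rangle\ge0,$$
so $f(x)\ge f(\bar x)$ by pseudoconvexity. ■

The next corollary restates the result in the setting of [9, Thm. 9].

**Corollary 4** *Assume that $S$ is convex, that $f$ is tangentially convex at $\bar x$, and that*

*(H) the $g_i$ are continuous, there is a point $\hat x$ with $g_i(\hat x)<0$ for all $i$, and whenever $x\in S$ and $g_i(x)=0$, the function $g_i$ is tangentially convex at $x$ with $\partial_Tg_i(x)\ne\{0\}$.*

*If $0\notin\partial_Tg_i(\bar x)$ for every $i\in I$ (in particular, if $I=\emptyset$), then (2) is necessary for $\bar x$ to be a global minimizer of $f$ over $S$. If $f$ is pseudoconvex at $\bar x$, then (2) is sufficient.*

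**Proof.** By continuity, $\hat x\in\operatorname{int}S$. Apply Theorem 3. ■

The necessity statement of [9, Thm. 9] has "$I=\emptyset$ or $0\notin\partial_Tg_i(\bar x)$ for some $i\in I$" in place of our condition on every $i\in I$. The following example refutes that version.

**Example 5** On $\mathbb R^2$, let
$$f(x):=-x_2,\qquad g_1(x):=x_1,\qquad g_2(x):=\max\{x_1,\ x_2\|x\|^2\},\qquad\bar x:=(0,0).$$
Then $S=\{x:x_1\le0,\ x_2\le0\}$ is convex, $\bar x$ minimizes the linear function $f$ over $S$, and $I=\{1,2\}$.

Let us verify (H). Both constraints are continuous and are negative at $(-1,-1)$. The function $g_1$ is linear, with $\partial_Tg_1(x)=\{(1,0)\}$ everywhere. The zeros of $g_2$ in $S$ are of three kinds.

- Near $(0,s)$ with $s<0$, we have $g_2(x)=x_1$, so $g_2$ is smooth with gradient $(1,0)$.
- Near $(s,0)$ with $s<0$, we have $g_2(x)=x_2\|x\|^2$, so $g_2$ is smooth, with gradient $(0,s^2)\ne0$ at that point.
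- At the origin, $g_2'(\bar x,d)=\max\{d_1,0\}$ is convex in $d$, and $\partial_Tg_2(\bar x)=[0,1]\times\{0\}\ne\{0\}$.

So (H) holds, and $0\notin\partial_Tg_1(\bar x)$. However, for all $\lambda_1,\lambda_2\ge0$, every element of
$$\partial_Tf(\bar x)+\lambda_1\partial_Tg_1(\bar x)+\lambda_2\partial_Tg_2(\bar x)$$
has second coordinate $-1$. Hence (2) fails.

**Remark 6** *The argument in [9] shows that, if the multiplier of the objective vanishes, then $0\in\partial_Tg_i(\bar x)$ for each $i$ with a positive multiplier. This is a contradiction only if one of those constraints is known to be nondegenerate. In Example 5, the only positive Fritz John multiplier belongs to the degenerate constraint $g_2$.*

**Remark 7** *Corollary 4 gives the uncorrected statement when at most one constraint is active. It also does so when each active $g_i$ is either Gateaux differentiable at $\bar x$ or convex. In the differentiable case, $\partial_Tg_i(\bar x)$ is a singleton, which by (H) is not $\{0\}$. In the convex case, $g_i'(\bar x,\hat x-\bar x)\le g_i(\hat x)<0$, so again $0\notin\partial_Tg_i(\bar x)$.*

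Finally, the theorems of Lasserre and of Dutta and Lalitha, which [9] set out to unify, are unaffected by the correction. We denote the Clarke subdifferential by $\partial^\circ$.

**Corollary 8** [6, Thm. 2.3], [3, Thm. 2.4] *Let $f$ and the $g_i$ be real-valued, let $f$ and $S$ be convex, and let the Slater condition hold. Assume one of the following:*

*i) the $g_i$ are differentiable, and $\nabla g_i(\bar x)\ne0$ for all $i\in I$;*

*ii) the $g_i$ are locally Lipschitz and Clarke regular, and $0\notin\partial^\circ g_i(\bar x)$ for all $i\in I$.*

*Then $\bar x$ minimizes $f$ over $S$ if and only if (2) holds. Here $\partial_Tf(\bar x)=\partial f(\bar x)$, and $\partial_Tg_i(\bar x)$ equals $\{\nabla g_i(\bar x)\}$ in case i) and $\partial^\circ g_i(\bar x)$ in case ii).*

**Proof.** A finite convex function is tangentially convex and pseudoconvex at each point, and its tangential subdifferential is the usual one. In case i), $g_i'(\bar x,\cdot)=\langle\nabla g_i(\bar x),\cdot\rangle$. In case ii), regularity means that $g_i'(\bar x,\cdot)$ is the Clarke directional derivative, which is the support function of $\partial^\circ g_i(\bar x)$. In both cases the $g_i$ are continuous, so a Slater point is interior to $S$ and Theorem 3 applies. ■

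## References

[1] Chieu, N. H.; Jeyakumar, V.; Li, G.; Mohebi, H.: Constraint qualifications for convex optimization without convexity of constraints: new connections and applications to best approximation. *European J. Oper. Res.* 265 (2018), 19–25.

[2] Demyanov, V. F.; Malozemov, V. N.: Introduction to Minimax. Wiley, New York 1974.

[3] Dutta, J.; Lalitha, C. S.: Optimality conditions in convex optimization revisited. *Optim. Lett.* 7 (2013), no. 2, 221–229.

[4] Giorgi, G.: Optimality conditions under generalized convexity revisited. *Ann. Univ. Buchar. Math. Ser.* 4(LXII) (2013), no. 2, 479–490.

[5] Ho, Q.: Necessary and sufficient KKT optimality conditions in non-convex optimization. *Optim. Lett.* 11 (2017), 41–46.

[6] Lasserre, J. B.: On representations of the feasible set in convex optimization. *Optim. Lett.* 4 (2010), no. 1, 1–5.

[7] Luo, H.: Necessary optimality conditions for bilevel programming using tangential subdifferentials. arXiv:2609.36948 (2026).

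[8] Mangasarian, O. L.; Fromovitz, S.: The Fritz John necessary optimality conditions in the presence of equality and inequality constraints. *J. Math. Anal. Appl.* 17 (1967), 37–47.

[9] Martínez-Legaz, J. E.: Optimality conditions for pseudoconvex minimization over convex sets defined by tangentially convex constraints. *Optim. Lett.* 9 (2015), no. 5, 1017–1023. Revised manuscript OPTL-D-14-00259R1.

[10] Pshenichnyi, B. N.: Necessary Conditions for an Extremum. Marcel Dekker, New York 1971.

[11] Rockafellar, R. T.: Convex Analysis. Princeton University Press, Princeton 1970.

[12] Tung, L. T.: Strong Karush–Kuhn–Tucker optimality conditions for multiobjective semi-infinite programming via tangential subdifferential. *RAIRO Oper. Res.* 52 (2018), no. 4–5, 1019–1041.
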